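# SQUARE-ROOT DEFORMATION BOUNDS FOR RECURSIVE INTERFEROMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mallat's deformation bound for recursive interferometry, or wavelet scattering, loses a factor $\log N$ on signals of bandwidth $N$. For Schwartz filters with real Fourier transforms, and displacements with Lipschitz constant below 1, we replace this factor by $\sqrt{H\log N}$. The spatial entropy $H$ of the signal is at most of order $\log N$, and it is bounded when the peaks of the signal are comparable to its local root mean square. The bound holds on Mallat's tree of increasing scales and, if each wavelet has its spectrum in a half-space, on the complete infinite tree. On the complete tree of every such tight frame, bounded signals of bounded entropy attain the order $\sqrt{\log N}$.

## 1. INTRODUCTION

A representation used for classification should move little when its input is slightly deformed. Mallat [1] obtains this property from a cascade of wavelet transforms and moduli. For a signal $f$ of bandwidth $N$ and a displacement $\tau$, his Theorem 1 bounds the error by a translation term plus $C\log N\,\|\nabla\tau\|_\infty\|f\|$.

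Later estimates [2] cover all paths of the cascade. They require $\tau\in C^2$ and involve the sum of the norms of all layers. Nicola and Trapasso [3] lower the regularity to $C^{1+\alpha}$. For Lipschitz $\tau$ they obtain a factor $N^\varepsilon$, under a bound on that sum which they verify in dimension one. Getter and Trapasso [4] treat Lipschitz deformations for wave packets thinner than wavelets, at the cost of a positive Sobolev exponent. Chung [5] obtains the square root of the number of scales for a different network, with at most two layers. To our knowledge, no published bound for the full cascade and Lipschitz $\tau$ grows more slowly than $\log N$.

This paper shows that a growth faster than $\sqrt{\log N}$ requires the signal energy to concentrate in space. Section 2 gives the assumptions on the filters. Section 3 states the upper and lower bounds, with consequences for stationary deformations and processes. Section 4 proves the upper bounds one scale at a time, and Section 5 constructs signals which attain them.

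## 2. CASCADES OF WAVELET MODULI

### 2.1 Filters

Signals are real and defined on $\Omega=\mathbf R^d$ or $\Omega=\mathbf R^d/\mathbf Z^d$. In the second case displacements are periodic and $J\le0$. The norm $\|\cdot\|$ is that of $\mathbf L^2$, or of $\ell^2(\mathbf L^2)$ for families. The dilates of a kernel $\phi$ are written $\phi_j(x)=2^{-dj}\phi(2^{-j}x)$.

The low-pass filter $\phi$ and the wavelets $\psi_1,\dots,\psi_{K-1}$ are Schwartz functions. As in [3], their Fourier transforms are real, $\phi$ is real, and $\hat\psi_k(0)=0$. We assume that

$$\Sigma(\omega):=\hat\phi(\omega)^2+\sum_{j\le0}m(2^j\omega)\le1,\qquad m(\omega)=\frac12\sum_k\big(\hat\psi_k(\omega)^2+\hat\psi_k(-\omega)^2\big).\tag{1}$$

The frame is *tight* if $\Sigma=1$. For $\lambda=(j,k)$ we write $\psi_\lambda=(\psi_k)_j$ and call $j$ the scale of $\lambda$.

### 2.2 Two Trees

Let $U[\lambda]f=|f\star\psi_\lambda|$. For a path $p=(\lambda_1,\dots,\lambda_r)$ of length $|p|=r$, let $U[p]f=U[\lambda_r]\cdots U[\lambda_1]f$, with $U[\emptyset]f=f$. We consider two sets of paths.

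- The *increasing tree* contains the paths whose scales increase strictly. It needs no further assumption.
- The *complete tree* contains all paths. Whenever we use it, we assume that each $\hat\psi_k$ vanishes on a half-space $\{\xi_k\cdot\omega\le0\}$, with $|\xi_k|=1$.

In either tree, $\mathcal P_l$ is the set of paths with all scales at most $l$, and

$$I_Jf=\big(U[p]f\star\phi_J\big)_{p\in\mathcal P_J}.$$

This map is a contraction by (1). The increasing tree gives the transform of [1], and the complete tree gives that of [2, 3]. Some coordinates in [1] are averaged twice. They are covered by using $\phi\star\phi$, which also satisfies (1).

## 3. INVARIANCE AND ENTROPY

Let $D_\tau f(x)=f(x-\tau(x))$, where $\tau$ is bounded and Lipschitz, with $\|\nabla\tau\|_\infty\le c_*<1$. Constants depend only on $d$, $c_*$ and the filters, unless indicated. The elastic part of the error is

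$$\mathcal E(f,\tau)=\|I_JD_\tau f-D_\tau I_Jf\|.$$

Tile $\Omega$ with dyadic cubes $Q$ of side $2^J$, and write $\langle\cdot\rangle_Q$ for an average over $Q$. The entropy of $f\neq0$ is

$$H_J(f)=\frac1{\|f\|^2}\sum_Q\int_Qf^2\,\log\Big(e+\frac{f^2}{\langle f^2\rangle_Q}\Big).\tag{2}$$

**Theorem 1.** *Consider either tree, under the assumptions of Section 2. Let $\hat f$ be supported in $[-N\pi,N\pi]^d$ and put $n=\log(2+2^JN)$. Then $1\le H_J(f)\le Cn$ and*

$$\mathcal E(f,\tau)\le C\sqrt{n\,H_J(f)}\;\|\nabla\tau\|_\infty\,\|f\|.\tag{3}$$

*If $2\le q<\infty$ and $1/q+1/q^*=1/2$, then also*

$$\mathcal E(f,\tau)\le C_q\sqrt n\;\|\nabla\tau\|_q\,\|f\|_{q^*}.\tag{4}$$

*Moreover,*

$$\|I_JD_\tau f-I_Jf\|\le\mathcal E(f,\tau)+C\,2^{-J}\|\tau\|_\infty\|f\|,\tag{5}$$

$$\|I_JD_\tau f-I_Jf+\tau\cdot\nabla I_Jf\|\le\mathcal E(f,\tau)+C\,2^{-2J}\|\tau\|_\infty^2\|f\|.\tag{6}$$

Since $H_J\le Cn$, the theorem contains both estimates of [1] for these filters. The sign in (6) is the one dictated by the definition of $D_\tau$. If $f^2\le B\langle f^2\rangle_Q$ on each cube, then $H_J(f)\le\log(e+B)$, and $\log N$ is reduced to its square root. For bounded signals, (4) with $q=2$ also replaces $\|\nabla\tau\|_\infty$ by $\|\nabla\tau\|_2$.

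**Theorem 2.** *Consider the complete tree of a tight frame as in Section 2, on $\mathbf R^d$, with $J=0$. For all large $N$ there are a signal $f$ with spectrum in $[-N\pi,N\pi]^d$, and a smooth $\tau$ supported in a fixed ball, such that*

$$\|f\|_1\le1,\quad\|f\|_\infty\le1,\quad H_0(f)\le C,\quad\|\tau\|_\infty+\|\nabla\tau\|_\infty\le\frac C{\sqrt{\log N}},$$

*and $\|I_0D_\tau f-I_0f\|\ge c>0$.*

By (5), the factor $\sqrt n$ in (3) and (4) therefore cannot be replaced by $o(\sqrt n)$ on the complete tree. We prove no lower bound for the increasing tree, and we do not determine the best power of $H_J$. When $H_J(f)$ is of order $n$, (3) has the same order as the bound of [1].

### 3.1 Stationary Deformations and Processes

Theorem 1 will follow from a weighted inequality.

**Proposition 1.** *In the setting of Theorem 1 there is a function $G\ge0$, which does not depend on $f$ and is translated when $\tau$ is translated, such that*

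$$\mathcal E(f,\tau)^2\le n\int f^2G.\tag{7}$$

*For every cube $Q$ of side $2^J$, every integer $k\ge1$ and $2\le q<\infty$,*

$$\langle G^k\rangle_Q\le k!\,\big(C\|\nabla\tau\|_\infty^2\big)^k,\qquad\|G\|_{q/2}\le C_q\|\nabla\tau\|_q^2.\tag{8}$$

Averaging removes the entropy. Suppose that $\tau$ is random, with a translation invariant law, and satisfies our assumptions almost surely. Then $E\{G(x)\}$ is constant. Hence every fixed $f$ of bandwidth $N$ satisfies

$$E\{\mathcal E(f,\tau)^2\}\le Cn\,\|f\|^2\,E\{\|\nabla\tau\|_\infty^2\}.$$

Similarly, let $\tau$ be fixed and let $f$ be a process of bandwidth $N$ on the torus, with $E\{f(x)^2\}\le1$ for all $x$. Then $E\{\mathcal E(f,\tau)^2\}\le Cn\|\nabla\tau\|^2$.

## 4. PROPAGATION FROM FINE TO COARSE SCALES

As in [2], the proof commutes the deformation with the filters. At each scale we smooth the deformation, as is usual in paradifferential calculus, and separate its locally affine part. The errors due to that part add in squares. The remaining errors are measured by a square function of the deformation gradient.

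### 4.1 Localization of Energy

Let $\rho(x)=(1+|x|)^{-d-1}$, and note that $\rho_{l\pm1}$ is comparable to $\rho_l$. Let $L$ be the largest integer with $L<J$ and $2^LN\le1$. Then $J-L+1\le Cn$.

A small $\delta\in(0,1]$ will be fixed in Lemma 1. We call a bounded function $s\ge0$ *$l$-flat* if

$$s(x)\le(1+\delta2^{-l}|x-y|)^{d+1}s(y)\quad\text{for all }x,y.$$

It is then $j$-flat for $j\le l$, and $|s(x)-s(y)|\le C\delta2^{-l}|x-y|(1+2^{-l}|x-y|)^ds(y)$. For a Schwartz kernel $\eta$ and $j\le l$, this gives

$$s\,|\eta_j\star u|\le C\rho_j\star(s|u|),\qquad|s\,(\eta_j\star u)-\eta_j\star(su)|\le C\delta\,2^{j-l}\rho_j\star(s|u|),\tag{9}$$

with $C$ independent of $\delta$.

The first lemma is a weighted form of the demodulation argument used for energy decay in [6, 7] and [4, Lemma 6.10].

**Lemma 1.** *If $\delta$ is small enough, there is $\kappa<1$ such that, for $l$-flat $s$, real $u\in W^{1,2}$ and $r\ge1$,*

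$$\Big(\sum_{p\in\mathcal P_l,\,|p|=r}\|s\,U[p]u\|^2\Big)^{1/2}\le C\kappa^r\,2^l\|s\nabla u\|.$$

*Proof.* Each $\psi_k$ has zero mean, so it is the divergence of a Schwartz field. By (9),

$$\|s\,(\psi_\lambda\star u)\|\le C2^j\|s\nabla u\|\qquad(j\le l).\tag{10}$$

In the increasing tree, a path of length $r$ starts at a scale at most $l-r+1$. The first layer of these paths thus has weighted norm at most $C2^{l-r}\|s\nabla u\|$. By (1) and (9), each later layer multiplies this norm by at most $1+C\delta$. We take $\kappa=(1+C\delta)/2$.

In the complete tree, $\hat\psi_k$ vanishes to infinite order at $0$. For $0<t\le1/2$, the matrix

$$\hat\Theta_k(\omega)=\hat\psi_k(\omega)\,(\omega-t\xi_k)\,\omega^T/|\omega|^2$$

is therefore Schwartz. A modulation does not change the modulus, so

$$|\nabla U[\lambda]u|\le|(\nabla-it2^{-j}\xi_k)(\psi_\lambda\star u)|=|\Theta_\lambda\star\nabla u|.$$

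The even part of $\sum_{j\in\mathbf Z,\,k}|\hat\Theta_k(2^j\omega)|^2$ has the form $\Lambda-2tB+t^2B'$, where $\Lambda=\sum_jm(2^j\omega)\le1$. These three functions are continuous for $\omega\ne0$ and invariant under $\omega\mapsto2\omega$. The half-space assumption gives $B\ge0$, with $B>0$ wherever $\Lambda>0$.

By compactness $1-\Lambda+B\ge c>0$. The even part is thus at most $1-2ct+Ct^2$, which is some $\kappa_0^2<1$ for small $t$. Plancherel's formula gives

$$\sum_\lambda\|\nabla U[\lambda]u\|^2\le\sum_\lambda\|\Theta_\lambda\star\nabla u\|^2\le\kappa_0^2\|\nabla u\|^2.\tag{11}$$

By (9), the same bound holds with the weight $s$, for scales $j\le l$, with $\kappa=\kappa_0+C\delta$. We apply it $r-1$ times and finish with (10). ∎

The *stage* of a path is the maximum of $L$ and its scales. For $l>L$, let $\mathcal N_{l,r}$ be the set of paths of stage $l$ which have exactly $r$ steps after their first step of scale $l$. Let $\mathcal N_{L,r}$ be the set of paths of length $r$ in $\mathcal P_L$.

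**Lemma 2.** *Let $f\in W^{1,2}$ be real, $F=|f|+2^L|\nabla f|$ and $u_p=U[p]f$. If $l\ge L$ and $s$ is $l$-flat, then*

$$\sum_{r\ge0}\Big(\sum_{p\in\mathcal N_{l,r}}\|su_p\|^2\Big)^{1/2}+\Big(\sum_{p\in\mathcal P_l}\|\rho_l\star(s|u_p|)\|^2\Big)^{1/2}\le C\|sF\|.$$

*Proof.* For $L\le i\le l$, let $x_i$ and $y_i$ be the two terms on the left, with $i$ in place of $l$ and the same $s$. Lemma 1 gives $x_L\le C\|sF\|$.

For $i>L$, a path of $\mathcal N_{i,0}$ has the form $p\lambda$ with $p\in\mathcal P_{i-1}$ and $\lambda$ of scale $i$. By (9),

$$s\,(u_{p\lambda}+2^i|\nabla u_{p\lambda}|)\le C\rho_{i-1}\star(s|u_p|).$$

Lemma 1 applied to these $u_{p\lambda}$ gives $x_i\le Cy_{i-1}$. Since $y_i^2\le C\sum_{k\le i}x_k^2$, all these quantities are finite.

For real $u$, let $R_i(u)=\|u\|^2-\sum_{\lambda:\,j\le i}\|\psi_\lambda\star u\|^2$. The symbol of this form is nonnegative, and it is at least $1/2$ for $|2^i\omega|\le c$. Choose a Schwartz $\chi\ge0$ of integral 1 with spectrum in $\{|\omega|\le\min(c,1)\}$. Since $\rho\le C\rho\star\chi$,

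$$\|\rho_i\star u\|^2\le C\|\chi_i\star u\|^2\le CR_i(u)\qquad\text{if }u\ge0.$$

Every $u_p$ with $p\neq\emptyset$ is nonnegative. Summing over $\mathcal P_i$, and pairing each child with its parent, gives

$$y_i^2\le C\|sf\|^2+C\sum_{p\lambda\in\mathcal P_i}\Big(\|s(\psi_\lambda\star u_p)\|^2-\|\psi_\lambda\star(su_p)\|^2\Big).$$

By (9), each term of the sum is at most $C2^{j-l}\|su_{p\lambda}\|\,\|\rho_j\star(s|u_p|)\|$.

Suppose that $p\lambda$ has stage $k$. Either $p$ has stage $k$ and $j\le k$, or $k>L$, $p\in\mathcal P_{k-1}$ and $j=k$. By Cauchy–Schwarz, these two cases contribute at most $C2^{k-l}x_k^2$ and $C2^{k-l}x_ky_{k-1}$. Hence

$$y_i^2\le C\|sF\|^2+C\sum_{L<k\le i}2^{k-l}y_{k-1}^2.$$

As $\sum_{k\le l}2^{k-l}\le2$, the discrete Gronwall inequality bounds every $y_i$, and then every $x_i$, by $C\|sF\|$. ∎

### 4.2 Transport Through One Filter

For $0\le t\le1$, the maps $\gamma_t=\mathrm{Id}-t\tau$ are uniformly bi-Lipschitz. Put

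$$g_t=\gamma_{1-t}\circ\gamma_1^{-1},\qquad f_t=f\circ g_t^{-1},\qquad v=\tau\circ\gamma_{1-t}^{-1},\qquad\mathcal D=\partial_t+v\cdot\nabla.$$

Then $f_0=f$, $f_1=D_\tau f$, $\partial_tg_t=v\circ g_t$ and $\mathcal Df_t=0$. Also $\|\nabla v\|_q\le C\|\nabla\tau\|_q$ for $2\le q\le\infty$.

The function $f_t(x)$ belongs to $W^{1,2}((0,1)\times\Omega)$. This space is preserved by our convolutions and by the modulus, so the derivatives below exist for almost every $t$. Integrating along $g_t$ and changing variables gives

$$\mathcal E(f,\tau)\le C\int_0^1\|\mathcal D\,I_Jf_t\|\,dt.\tag{12}$$

Fix such a $t$. Let $\theta$ be a real Schwartz kernel with compact spectrum and $\hat\theta=1$ near $0$. Put

$$v_l=v\star\theta_l,\qquad\mathcal D_l=\partial_t+v_l\cdot\nabla,\qquad e_l=2^{-l}|v-v_l|.$$

Writing $v(x)-v(x-y)$ as an integral of $\nabla v$ shows that $\|e_l\|_q\le C\|\nabla v\|_q$.

Each of $2^{-l}(v_l-v_{l-1})$, $\nabla(v_l-v_{l-1})$ and $2^l\nabla^2v_l$ is the convolution of $\nabla v$ with the dilate of a fixed tensor-valued Schwartz kernel, of zero mean and compact spectrum. Let $\zeta$ collect these three kernels. For bounded $h$, the function

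$$[h]_l(x)=\Big(\int2^{-dl}\rho\big(\delta2^{-l}(x-y)\big)\,|h(y)|^2dy\Big)^{1/2}$$

is $l$-flat, and $|\eta_l\star h|\le C[h]_l$ for each Schwartz $\eta$. Define

$$\alpha_l=[\nabla v]_l,\qquad\beta_l=[\zeta_l\star\nabla v]_l.$$

Then $|\nabla v_l|\le C\alpha_l$. Since $\zeta$ is reproduced by convolution with a Schwartz kernel, the three quantities above are bounded by $C\beta_l$.

Let $\Phi$ be the family formed by $\phi_J$, which has scale $J$, and the $\psi_\lambda$ of scale at most $J$. For $\eta\in\Phi$ and real $u$, define

$$T^l_\eta u=\eta\star\mathcal D_lu+\sum_{a,b}\partial_a(x_b\eta)\star(u\,\partial_bv_{l,a}).$$

**Lemma 3.** *For $L\le l\le J$,*

$$\sum_{\eta\in\Phi}\|T^l_\eta u\|^2\le\|\mathcal D_lu\|^2+C\|\alpha_lu\|^2,\tag{13}$$

$$\|\mathcal D_l(\eta\star u)-T^l_\eta u\|\le C2^{j-l}\|\rho_j\star(\beta_l|u|)\|\quad\text{if }\eta\text{ has scale }j\le l,\tag{14}$$

$$\sum_{\eta\text{ of scale}\,\ge l}\|T^l_\eta u-T^{l-1}_\eta u\|^2\le C\|\rho_l\star(\beta_l|u|)\|^2.\tag{15}$$

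The coefficient 1 in (13) is what makes the errors add in squares.

*Proof.* Put $z=\mathcal D_lu$, $h_{ab}=u\,\partial_bv_{l,a}$ and $X_{ab}=\omega_a\partial_{\omega_b}$. The Fourier transform of $T^l_\eta u$ is $\hat\eta\hat z-\sum(X_{ab}\hat\eta)\hat h_{ab}$. The operators $X_{ab}$ commute with dilations and with $\omega\mapsto-\omega$. In particular $\sum_\eta|X_{ab}\hat\eta|^2$ and $X_{ab}^2\Sigma$ are bounded.

Since $\hat\eta$ is real, $2\hat\eta X_{ab}\hat\eta=X_{ab}(\hat\eta^2)$. Since $z$ and $h_{ab}$ are real, $\sum_\eta\hat\eta^2$ may be replaced by its even part $S(\omega)=\Sigma(2^J\omega)$. With the normalized Plancherel measure, the left side of (13) is then at most

$$\int S|\hat z|^2-\sum_{a,b}\int(X_{ab}S)\,\mathrm{Re}\big(\hat h_{ab}\overline{\hat z}\big)+C\sum_{a,b}\|h_{ab}\|^2.$$

A nonnegative $C^2$ function $g$ on $\mathbf R$ satisfies Glaeser's inequality $g'^2\le2g\|g''\|_\infty$. Applied to $1-S$ along the linear flow of $X_{ab}$, it gives $|X_{ab}S|\le C\sqrt{1-S}$. The middle term is thus at most $\int(1-S)|\hat z|^2+C\sum\|h_{ab}\|^2$. This proves (13).

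An integration by parts shows that the difference in (14) equals

$$\int\nabla\eta(x-y)\cdot\big[v_l(x)-v_l(y)-\nabla v_l(y)(x-y)\big]\,u(y)\,dy.$$

The bracket is at most $C2^{-l}|x-y|^2(1+2^{-l}|x-y|)^{d+1}\beta_l(y)$. This proves (14).

With $w=v_l-v_{l-1}$, the difference in (15) equals

$$\sum_a\partial_a\eta\star(w_au)-\eta\star(u\operatorname{div}w)+\sum_{a,b}\partial_a(x_b\eta)\star(u\,\partial_bw_a).$$

Summing over the filters of scale at least $l$,

$$\sum_\eta\Big((1+|2^l\omega|^2)\hat\eta^2+\sum_{a,b}|X_{ab}\hat\eta|^2\Big)\le C(1+|2^l\omega|^2)^{-2d}.$$

The kernel with symbol $(1+|\omega|^2)^{-d}$ is bounded by $C\rho$. As $2^{-l}|w|+|\nabla w|\le C\beta_l$, (15) follows. ∎

### 4.3 Transport Through the Tree

Write $u_p=U[p]f_t$ and $F_t=|f_t|+2^L|\nabla f_t|$. Let $\mathcal F\subset\mathcal P_J$ be a finite set which contains $\emptyset$ and all prefixes of its paths. For $\mathcal S\subset\mathcal F$, define

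$$Y(\mathcal S,l)^2=\sum_{p\in\mathcal S}\Big(\|T^l_{\phi_J}u_p\|^2+\sum_{\lambda:\;p\lambda\in\mathcal F\setminus\mathcal S}\|T^l_{\psi_\lambda}u_p\|^2\Big).$$

We start from $\mathcal S=\{\emptyset\}$ and $l=L$. Since $\mathcal D_Lf_t=(v_L-v)\cdot\nabla f_t$, (13) gives

$$Y^2\le\|e_LF_t\|^2+C\|\alpha_LF_t\|^2.$$

We now add the other paths in the groups $\mathcal F\cap\mathcal N_{l,r}$, in lexicographic order of $(l,r)$. There are two kinds of steps.

*Adding a group at level $l$.* For each new path $p\lambda$, the term $\|T^l_{\psi_\lambda}u_p\|^2$ is removed. By (13), the terms which replace it have sum at most $\|\mathcal D_lu_{p\lambda}\|^2+C\|\alpha_lu_{p\lambda}\|^2$. The chain rule gives $|\mathcal D_lu_{p\lambda}|\le|\mathcal D_l(\psi_\lambda\star u_p)|$, to which we apply (14). Thus

$$Y_{\rm new}^2\le(Y+b_{l,r})^2+a_{l,r}^2,\qquad a_{l,r}^2=C\sum_{p\in\mathcal N_{l,r}}\|\alpha_lu_p\|^2,$$

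where

$$b_{l,0}^2=C\sum_{p\in\mathcal P_{l-1}}\|\rho_l\star(\beta_l|u_p|)\|^2,\qquad b_{l,r}^2=C\sum_{p\in\mathcal N_{l,r-1}}\|\beta_lu_p\|^2\quad(r\ge1).$$

*Raising the level from $l-1$ to $l$.* This is done when $\mathcal S=\mathcal F\cap\mathcal P_{l-1}$. Every filter in $Y$ then has scale at least $l$, so (15) gives $Y_{\rm new}\le Y+b_{l,0}$.

By induction, the final value $Y(\mathcal F,J)$ is at most $(Y_{\rm start}^2+\sum a_{l,r}^2)^{1/2}+2\sum b_{l,r}$. Lemma 2 gives

$$\sum_ra_{l,r}^2\le C\|\alpha_lF_t\|^2,\qquad\sum_rb_{l,r}\le C\|\beta_lF_t\|.$$

It remains to replace $T^J_{\phi_J}u_p$ by $\mathcal D(\phi_J\star u_p)$. By (14) and Lemma 2, replacing it by $\mathcal D_J(\phi_J\star u_p)$ costs at most $C\|\beta_JF_t\|$ in $\ell^2(\mathbf L^2)$.

Next put $s=[e_J]_J$. On a cube $Q$ of side $2^J$ we have $\langle e_J^2\rangle_Q\le C\inf_Qs^2$. For $x,x'\in Q$ we also have

$$s(x)\,2^J|\nabla\phi_J\star u_p(x')|\le C\rho_J\star(s|u_p|)(x).$$

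Summing over cubes gives $\|(\mathcal D-\mathcal D_J)(\phi_J\star u_p)\|\le C\|\rho_J\star(s|u_p|)\|$, and Lemma 2 applies again.

We let $\mathcal F$ increase to $\mathcal P_J$ and use Cauchy–Schwarz on the sum over $l$. The result is

$$\|\mathcal DI_Jf_t\|^2\le Cn\int F_t^2\,\Gamma_t,\qquad\Gamma_t=\frac1{J-L+1}\sum_{l=L}^J\alpha_l^2+\sum_{l=L}^J\beta_l^2+e_L^2+[e_J]_J^2.\tag{16}$$

### 4.4 Proofs of Proposition 1 and Theorem 1

Since $f$ is band-limited, it is reproduced by a fixed Schwartz kernel at scale $L$. Hence

$$F_0^2\le C\rho_L\star f^2.\tag{17}$$

Also $F_t\circ g_t\le CF_0$. By (12) and (16), inequality (7) holds with

$$G=C\,\rho_L\star\int_0^1\Gamma_t\circ g_t\,dt.$$

This construction commutes with translations of $\tau$.

Consider the norms $\|\cdot\|_{q/2}$ and $\sup_Q\langle|\cdot|^k\rangle_Q^{1/k}$, where $Q$ ranges over all cubes of side $2^J$. Composition with $g_t$ and convolution with $\rho_L$ are bounded for these norms, uniformly in $k$. So it suffices to prove (8) for $\Gamma_t$. This is immediate for all its terms except $\sum\beta_l^2$.

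If $M$ is the Hardy–Littlewood maximal operator and $w\ge0$, then

$$\int w\sum_l\beta_l^2\le C\int Mw\,\sum_l|\zeta_l\star\nabla v|^2.$$

The second bound in (8) follows by duality. We use the boundedness of $M$ on $\mathbf L^r$ for $1<r\le\infty$, and the Littlewood–Paley inequality $\|(\sum_l|\zeta_l\star h|^2)^{1/2}\|_q\le C_q\|h\|_q$ for $1<q<\infty$ [8].

For the first bound, normalize $\|\nabla v\|_\infty=1$. Every cube $R$ of side $2^i$, with $i\le J$, satisfies the classical Carleson estimate

$$\sum_{l\le i}\int_R|\zeta_l\star\nabla v|^2\le C|R|.$$

Indeed, Plancherel's formula handles the part of $\nabla v$ on $3R$, and the rest contributes at most $C2^{l-i}$ pointwise on $R$. For $l\le i$ we have $\rho_l\star1_R(x)\le C\rho(2^{-i}(x-x_R))$, where $x_R$ is the center of $R$. Summing over translates of $R$ gives $\sum_{l\le i}\int_R\beta_l^2\le C|R|$.

Subdivide $Q$ dyadically. By flatness, $\beta_l^2$ is comparable to the function $\bar\beta_l^2$ obtained by averaging it on the subcubes of side $2^l$. We have

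$$\Big(\sum_l\bar\beta_l^2\Big)^k\le k!\sum_{l_1\ge\dots\ge l_k}\bar\beta_{l_1}^2\cdots\bar\beta_{l_k}^2.$$

Sum first over $l_k$ and integrate on the cubes of side $2^{l_{k-1}}$, where the other factors are constant. This removes the last factor at the cost of a constant. Repeating the step gives $k!\,C^k|Q|$, which proves Proposition 1.

Inequality (4) now follows from Hölder's inequality. For (3), we may assume $\nabla\tau\neq0$. By (8), $y=cG/\|\nabla\tau\|_\infty^2$ satisfies $\langle e^y\rangle_Q\le2$. Apply $xy\le x\log(e+x)+e^y$ with $x=f^2/\langle f^2\rangle_Q$, and sum over the cubes. This gives

$$\int f^2G\le C\|\nabla\tau\|_\infty^2\,H_J(f)\,\|f\|^2.$$

Clearly $H_J\ge1$. By (17), $f^2\le C2^{d(J-L)}\rho_J\star f^2$, and $\rho_J\star f^2$ is comparable to a constant on each $Q$. Jensen's inequality then gives

$$H_J(f)\le\log\Big(e+\|f\|^{-2}\sum_Q|Q|\sup_Qf^2\Big)\le\log\big(e+C2^{d(J-L)}\big)\le Cn.$$

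Finally, Lemma 2 with $s=1$ and (17) give $\|\nabla^kI_Jf\|\le C2^{-kJ}\|f\|$ for $k=1,2$. Taylor's formula for $t\mapsto(I_Jf)\circ\gamma_t$ yields (5) and (6). ∎

## 5. BOUNDED SIGNALS OF MAXIMAL SENSITIVITY

This section proves Theorem 2. We first build a small set which is sensitive to dilations. We then fill a period with translates of this set, and place a different texture on each translate. The resulting signal has constant modulus, but the cascade sends the translates to different paths.

The frame is now tight, so $\hat\phi(0)^2=1$ and

$$\hat\phi(2^l\omega)^2=\sum_{j>l}m(2^j\omega)\qquad(\omega\ne0).\tag{18}$$

### 5.1 Separated Scales

For a real periodic function $u$, norms are mean squares. Let $\sigma(u)(p)$ be the mean of $U[p]u$, where $p$ ranges over all paths with scales in $\mathbf Z$. We have

$$\|u\|^2=\sigma(u)(\emptyset)^2+\sum_\lambda\|\psi_\lambda\star u\|^2,$$

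so $\sigma$ is a contraction into $\ell^2$. It is translation invariant, and a dilation by 2 shifts all scales by one.

Let $\mathcal B_k$ be the space of real 1-periodic functions of one variable which are constant on dyadic intervals of length $2^{-k}$. For $P\in\mathcal B_k$ and $\nu\in[1,2]$, put $P_\nu(x)=P(\nu x_1)$ and $\sigma_\nu(P)=\sigma(P_\nu)$.

For integers $k,b\ge1$, let $\mathcal R_{k,b}$ be the set of paths of length at most $T=(k+b)^2$ with scales in $(-k-b,b]$. It includes $\emptyset$. Put $\vartheta=C(k+b)^42^{-b/2}$, with $C$ large.

**Lemma 4.** *(i) If $P\in\mathcal B_k$, then $\|\sigma_\nu(P)\|=\|P\|$, and the part of $\sigma_\nu(P)$ outside $\mathcal R_{k,b}$ has norm at most $\vartheta\|P\|$.*

*(ii) Tile $\mathbf R^d$ with a grid of cubes $Q$ of side $4^b/\nu$. Let $g=\sum_Q1_QP^Q_\nu$, with $P^Q\in\mathcal B_k$, be square integrable or periodic with respect to a sublattice of the grid. Put $g_p=\sum_Q\sigma_\nu(P^Q)(p)\,1_Q$. Then*

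$$\sum_{p\in\mathcal R_{k,b}}\|\phi_b\star(U[p]g-g_p)\|^2\le\vartheta^2\|g\|^2.$$

*Proof.* (i) Let $\|P\|=1$, and let $u$ be the moving average of $P_\nu$ over windows of length $2^{-k-b}$. Then $\|u-P_\nu\|\le C2^{-b/2}$ and $\|\nabla u\|\le C2^{k+b/2}$.

The difference $\|u\|^2-\sum_{\mathcal R_{k,b}}\sigma(u)(p)^2$ is the energy of the children which leave $\mathcal R_{k,b}$. Inequality (11) holds for periodic functions, and $m(\omega)\le C|\omega|^2$. There are three contributions.

- Scales $j\le-k-b$ receive at most $C4^{-k-b}\sum_r\kappa_0^{2r}\|\nabla u\|^2\le C2^{-b}$.
- Scales $j>b$ receive at most $CT4^{-b}$, since nonzero frequencies have modulus at least $2\pi$.
- Paths of length $T+1$ receive at most $\kappa_0^{2T}\|\nabla u\|^2\le C2^{-b}$, by Poincaré's inequality.

Contraction transfers the tail bound from $u$ to $P_\nu$. Letting $b\to\infty$ gives the equality of norms.

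(ii) Let $z=\sum1_Qz_Q$, where each $z_Q$ has period $1/\nu$ in every variable. The function $z(x-y)-\sum1_Q(x)z_Q(x-y)$ vanishes unless $x$ and $x-y$ both lie within $|y|$ of the faces of the grid. Counting period cells bounds its norm by $C(1+|y|)^{1/2}2^{-b}\|z\|$. For any of our filters $\eta$ of scale at most $b$, it follows that

$$\Big\|\eta\star z-\sum_Q1_Q\,(\eta\star z_Q)\Big\|\le C2^{-b/2}\|z\|.\tag{19}$$

Each layer uses $O(k+b)$ filters and is a contraction. Hence the $\ell^2$ distance between $U[p]g$ and $\sum1_QU[p]P^Q_\nu$, over paths of length $r$, is at most $Cr(k+b)^{1/2}2^{-b/2}\|g\|$.

Finally apply (19) with $\eta=\phi_b$ and $z_Q=U[p]P^Q_\nu-\sigma_\nu(P^Q)(p)$. These functions have mean zero, so $\|\phi_b\star z_Q\|\le C2^{-b}\|z_Q\|$. Summing the squared errors over $r\le T$ proves (ii). ∎

**Lemma 5.** *Let $0<\varepsilon\le1/2$ and $k,k'\ge1$. There are an integer $b\le C\log((k+k')/\varepsilon)$ and a bijection between paths and pairs of paths with the following property. Let $V(x,y)$ belong to $\mathcal B_k$ in $x$ and to $\mathcal B_{k'}$ in $y$. Put*

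$$P(x)=V(x,2^{k+2b}x)\in\mathcal B_{k+k'+2b},\qquad V_p(x)=\sigma_\nu(V(x,\cdot))(p).$$

*Then, for all $\nu\in[1,2]$, $\sigma_\nu(P)$ is within $\varepsilon\|P\|$ of the vector $(\sigma_\nu(V_p)(p'))_{p,p'}$.*

*Proof.* Note that $\|P\|=\|V\|$, and normalize this to 1. Use $\vartheta$ for $k+k'$. Dilate by $2^{k+2b}$, so that $P_\nu$ becomes a function $g$ as in Lemma 4(ii), and $g_p$ is the corresponding dilate of $(V_p)_\nu$.

Let $p\in\mathcal R_{k',b}$, and let $p'$ range over $\mathcal R_{k,b}$ with scales shifted by $k+2b$. The scales of $p'$ exceed $b$, so the concatenations $pp'$ are distinct. For real periodic $u,u'$, contraction and (18) give

$$\sum_{p'}|\sigma(u)(p')-\sigma(u')(p')|^2\le\|\phi_b\star(u-u')\|^2.$$

Apply this to $U[p]g$ and $g_p$. By Lemma 4(ii), the two vectors of the statement differ by at most $\vartheta$ on these indices.

By Lemma 4(i), both are unit vectors, and the second has norm at most $2\vartheta$ on the other indices. The first thus has norm at most $\sqrt{6\vartheta}$ there. Match the two countably infinite complements arbitrarily, and choose $b$ so that $C\sqrt\vartheta\le\varepsilon$. ∎

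### 5.2 A Sensitive Set

A *cylinder of order $h$* is a subset $E$ of the circle on which $h$ specified binary digits vanish. Its $2^h$ translates, obtained by changing these digits, tile the circle. We write $E\in\mathcal B_k$ if $1_E\in\mathcal B_k$. The vector $\pi_\nu(E)=\sigma_\nu(1_E)/\|1_E\|$ is nonnegative and has norm 1.

Lemma 5 with $V=1_E(x)1_{E'}(y)$ gives a cylinder $EE'$, whose order is the sum of the two orders, with

$$\|\pi_\nu(EE')-\pi_\nu(E')\otimes\pi_\nu(E)\|\le\varepsilon.\tag{20}$$

We shall repeatedly double cylinders in this way, with errors $\varepsilon_i=2^{-i}\varepsilon_0$. The numbers of digits satisfy $k_{i+1}\le2k_i+C\log(k_i/\varepsilon_i)$. Dividing by $2^{i+1}$ and iterating gives

$$k_i\le C2^i\big(k_0+\log(1/\varepsilon_0)\big).\tag{21}$$

**Lemma 6.** *There is $c_0>0$ such that, for each integer $A\ge1$, some cylinder $E\in\mathcal B_{C4^A}$ of order $4^A$, and some $\nu$ and $\nu'=\nu+2^{-A}$ in $[1,2]$, satisfy $\|\pi_\nu(E)-\pi_{\nu'}(E)\|\ge c_0$.*

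*Proof.* Let $E_0=[0,1/2)$. The first order coefficients of $\pi_1(E_0)$ form a nonzero $\ell^2$ sequence, and those of $\pi_2(E_0)$ are its shift. So the two vectors are at distance at least some $t_0\in(0,1/5]$.

Put $E_{i+1}=E_iE_i$ for $i<2A$, with $\varepsilon_0=t_0^3$. Define

$$t_i=t_02^{-\min(i,2A-i)/2},\qquad\mu_0=1,\qquad\mu_{i+1}=\mu_i-t_i^2-2\varepsilon_i/t_i.$$

Then $\mu_i\ge1-11t_0^2>1/2$. Starting from $[1,2]$, we maintain an interval at whose endpoints the vectors $\pi_\nu(E_i)$ are at distance at least $\mu_it_i$.

If two nonnegative unit vectors are at distance $x$, their tensor squares are at distance $\sqrt2\,x\sqrt{1-x^2/4}$. This function increases on $[0,\sqrt2]$. By (20), the distance for $E_{i+1}$ is thus at least $\sqrt2\,\mu_{i+1}t_i$.

For $i\ge A$ we keep the interval. For $i<A$ we keep one of its halves, on which at least half of the distance remains. In both cases the new distance is at least $\mu_{i+1}t_{i+1}$. Take $E=E_{2A}$ and $c_0=t_0/2$, and use (21). ∎

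### 5.3 Distinguishable Textures

A family $(P^t)$ is *$\varepsilon$-decodable* if there is a map $\operatorname{dec}$ from paths to indices such that, for all $t$ and $\nu\in[1,2]$, the restriction of $\sigma_\nu(P^t)$ to $\{\operatorname{dec}\neq t\}$ has norm at most $\varepsilon\|P^t\|$.

**Lemma 7.** *Let $u\ge1$ and $i\ge0$ be integers, $M=2^u$ and $h=2^iu$. There are $4^h$ cylinders of order $h$, in $\mathcal B_k$ with $k\le CM^5h$, whose indicators are $4M^{-1/2}$-decodable.*

*Proof.* Let $E=[0,1/M)$, so that $\pi_\nu(E)(\emptyset)^2=1/M$. Choose $b\le Cu$ such that $\vartheta^2\le1/M$ in Lemma 4(i). Consider the cylinders

$$\{x:2^{a(u+2b)}x\in E\},\qquad0\le a<4M^4.$$

Their vectors $\pi_\nu$ are carried by disjoint shifts of $\mathcal R_{u,b}\setminus\{\emptyset\}$, up to a squared norm $2/M$. A path drawn with probability $\pi_\nu^2$ therefore identifies the letter $a$ with error probability at most $2/M$.

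Double $i$ times, with $\varepsilon_0=1/M$. This gives a cylinder of order $h$ for each word of $\ell=2^i$ letters, with the stated bound on $k$ by (21). Decode a pair of paths by concatenating the decoded words. If two unit vectors are at distance $\varepsilon$, the probabilities given by their squares differ by at most $\varepsilon$ in total variation. By (20), the expected fraction of wrong letters is thus at most $4/M$.

A Hamming ball of radius $\ell/2$ contains at most $2^\ell(4M^4)^{\ell/2}$ words. The greedy Gilbert–Varshamov choice gives $M^{2\ell}=4^h$ words at mutual distances larger than $\ell/2$. Decoding to the nearest of them fails only if more than $\ell/4$ letters are wrong. By Markov's inequality, this has probability at most $16/M$. ∎

Call a *texture* a function in some $\mathcal B_k$ with values $\pm1$ and mean zero. Its vector $\sigma_\nu$ is nonnegative.

Let $(P^t)$ be an $\varepsilon$-decodable family of $2^h$ textures. Let $E$ be a cylinder of order $h$, with tiling translates $E^t$. Apply Lemma 5, with error $\varepsilon'$, to $V(x,y)=\sum_t1_{E^t}(x)P^t(y)$. This produces a texture $P[E]$.

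Here $V_p=\sum_t\sigma_\nu(P^t)(p)1_{E^t}$. Keeping only the term $t=\operatorname{dec}(p)$ changes the family $(V_p)$ by at most $\varepsilon$. Contraction and translation invariance then give

$$\|\sigma_\nu(P[E])-Z_\nu\otimes\pi_\nu(E)\|\le\varepsilon+\varepsilon',\qquad Z_\nu(p)=2^{-h/2}\sigma_\nu(P^{\operatorname{dec}(p)})(p).\tag{22}$$

The vector $Z_\nu$ is nonnegative, and $1-\varepsilon^2\le\|Z_\nu\|^2\le1$. If $E$ ranges over an $\varepsilon''$-decodable family in a common $\mathcal B_k$, then (22) shows that the textures $P[E]$ are $(\varepsilon+\varepsilon'+\varepsilon'')$-decodable.

**Lemma 8.** *Given $0<\varepsilon\le1/2$, for every large power of two $h$ there are $2^h$ textures in $\mathcal B_{C_\varepsilon h}$ which are $\varepsilon$-decodable.*

*Proof.* Let $h_i=2^{-i}h$, and let $I$ be the first index with $2^{h_I}\le h$. Then $I\le\log_2h$ and $h_I>\frac12\log_2h$.

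Start with $2^{h_I}$ dyadic dilates of the square wave, spaced by a sufficiently large number of octaves which depends only on $\varepsilon$. By Lemma 4(i) they are $\varepsilon/2$-decodable. They use $O_\varepsilon(h)$ digits.

For $i=I,\dots,1$, insert the current $2^{h_i}$ textures into the $4^{h_i}=2^{h_{i-1}}$ cylinders of Lemma 7. Take for $u$ the least power of two with $4\cdot2^{-u/2}\le\varepsilon/(8i^2)$, and take $\varepsilon'=\varepsilon/(8i^2)$. For large $h$ we have $u\le h_i$, so that lemma applies, with $M\le C_\varepsilon i^8$.

Step $i$ adds at most $\varepsilon/(4i^2)$ to the decoding error, and it adds $O_\varepsilon(i^{40}2^{-i}h+\log h)$ digits. The total error is below $\varepsilon$, and the total number of digits is $O_\varepsilon(h)$. ∎

### 5.4 Proof of Theorem 2

Take $A$ large, and take $E,\nu,\nu'$ from Lemma 6. Apply Lemma 8 with $h=4^A$ and $\varepsilon=c_0/10$, and form $P=P[E]$ with $\varepsilon'=\varepsilon$. Then $P\in\mathcal B_k$ with $k=C4^A$, for a fixed integer $C$. Since $\langle Z_\nu,Z_{\nu'}\rangle\le1$, (22) gives

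$$\|\sigma_\nu(P)-\sigma_{\nu'}(P)\|\ge\sqrt{c_0^2-2\varepsilon^2}-4\varepsilon\ge c_0/2.$$

Define $f^\nu(x)=1_{[0,1)^d}(\nu x)\,P(4^k\nu x_1)$, and likewise $f^{\nu'}$. Apply Lemma 4(ii) with $b=k$ and a single nonzero $P^Q$, and rescale by $4^{-k}$. By (18), $|\hat\phi(\omega)|\le|\hat\phi(2^{-k}\omega)|$. Hence, on the shifted set $\mathcal R_{k,k}$, the vector $I_0f^\nu$ is within $\vartheta$ of

$$\sigma_\nu(P)\otimes\big(\phi\star1_{[0,1/\nu)^d}\big).$$

The same holds for $\nu'$. As $A\to\infty$, both $\vartheta$ and the $\mathbf L^2$ distance between the indicators of the two cubes tend to zero. The norm of $\phi\star1_{[0,1/\nu)^d}$ stays bounded below. With Lemma 4(i), we obtain $\|I_0f^{\nu'}-I_0f^\nu\|\ge c$.

Choose a smooth, compactly supported $\xi\ge0$ equal to 1 on $[0,1]^d$, and put

$$\tau(x)=-2^{-A}\nu^{-1}\xi(x)\,x.$$

Then $\|\tau\|_\infty+\|\nabla\tau\|_\infty\le C2^{-A}$. Also $D_\tau f^\nu=f^{\nu'}$, because both sides vanish outside $[0,1]^d$.

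Finally let $f=f^\nu\star\chi_{-4k}$, with $\chi$ as in the proof of Lemma 2. Its spectrum lies in $\{|\omega|\le2^{4k}\}$. Since $f^\nu$ is constant on cubes of side $2^{-3k}/\nu$, we have $\|f-f^\nu\|\le C2^{-k/2}$. By contraction, $\|I_0D_\tau f-I_0f\|\ge c/2$ for large $A$.

We have $\|f\|_1\le1$, $|f|\le\min(1,C\rho)$ and $\|f\|\ge c$. With $\mu_Q=\int_Qf^2$ on unit cubes,

$$\|f\|^2H_0(f)\le\sum_Q\mu_Q\log(e+1/\mu_Q)\le C\sum_Q\sqrt{\mu_Q}\le C.$$

Given $N$, take the largest $A$ with $2^{4k}\le N$. Then $2^{-A}\le C/\sqrt{\log N}$, which proves the theorem. ∎
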